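\documentclass[10pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The capacity region of 3-user MIMO Gaussian interference channel within an SNR-independent gap for non-resonant link strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity region of the 3-user Gaussian interference channel with constant coefficients is determined to within a gap that does not grow with the signal-to-noise ratio (SNR). The link strength exponents must be non-resonant, which means that they avoid an explicit countable union of hyperplanes. They are otherwise arbitrary. With single antennas, the approximating region is a polytope that depends only on the magnitudes of the gains, and the result holds for all phases. The gap is at most $205+120\Lambda/\eta$ bits per user, where $\Lambda$ is the largest exponent and $\eta$ measures the distance from resonance. No approximation that uses only magnitudes can have a gap sublinear in $\Lambda/\eta$. With arbitrary numbers of antennas, a polytope approximation holds for generic channel matrices, with a gap that depends on the matrices and the exponents. For $K$ users and generic matrices, a gap independent of all link strengths is obtained when each receiver has at least as many antennas as its interferers have in total, and also under the reciprocal condition. The converse reads a feasible point of a linear program from the estimation errors of an arbitrary code. The achievable scheme aligns nested constellations along finite chains of signal levels and multiplies each chain by its own random matrix.
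\end{abstract}

\section{Introduction}
\label{sec:intro}
The capacity region of the 2-user Gaussian interference channel (GIC) is known to within one bit. Etkin, Tse and Wang~\cite{EtTsWa08} proved this with a simple form of the Han-Kobayashi scheme~\cite{HaKo81}, and Karmakar and Varanasi~\cite{KaVa13} obtained a constant gap for the multiple-input multiple-output (MIMO) case. With three users, interfering signals can be aligned, and the problem becomes much harder. Alignment gives each single-antenna user half a degree of freedom (DOF) for almost all channels~\cite{CaJa08,MoGhMaKh14}. Etkin and Ordentlich~\cite{EtOr09} showed, however, that the total DOF drops whenever all coefficients are nonzero rationals. Capacity can therefore depend on the arithmetic of the gains, and this has been the main obstacle to a 3-user counterpart of~\cite{EtTsWa08}.

Bounded gaps for more than two users have been obtained in special situations. These include the many-to-one and one-to-many channels~\cite{BrPaTs10}, the cyclic channel with one weak interferer per receiver~\cite{ZhYu13}, and the regime in which interference can be treated as noise~\cite{GeNaAvJa15}. The sum capacity of three users with $M>1$ antennas at every node and equal link exponents is known within $\mathcal{O}(1)$~\cite{CaJa08}. For the fully symmetric single-antenna channel, Ordentlich, Erez and Nazer~\cite{OrErNa14} approximated the sum capacity outside an outage set of gains, as Niesen and Maddah-Ali~\cite{NiMa13} had done for the X channel. Chaaban and Sezgin~\cite{ChSe16} removed the outage set for strong interference. Results on the coarser generalized DOF (GDOF) also assume special patterns of link strengths~\cite{JaVi10,Ch19}, as does the deterministic analysis of cyclically symmetric channels in~\cite{BaVaGa09}.

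Another line of work gives the receivers enough antennas to make alignment unnecessary. Gou and Jafar~\cite{GoJa11} treated symmetric channels of this kind. Bae, Lee and Kang~\cite{BaLeKa12} considered three users with $M$ transmit and $N\geq 2M$ receive antennas, where the cross links have exponent $\alpha_1$ in one cyclic direction and $\alpha_2<\alpha_1$ in the other. They gave the symmetric capacity within $\mathcal{O}(1)$ and predicted a similar result for $K$ users with $N\geq (K-1)M$. They left open whether alignment of signal levels can handle asymmetric channels with fewer receive antennas.

This paper starts from the asymmetry in the model of~\cite{BaLeKa12}. The six cross links of a 3-user channel form a hexagon, and alignment constraints propagate around it. If $\alpha_1=\alpha_2$, the constraints return to the signal level at which they started. If $\alpha_1\neq\alpha_2$, each turn shifts the level by $3(\alpha_1-\alpha_2)$. A chain of constraints then runs into the noise floor or the power limit after a number of steps that does not depend on the SNR. We show that the arithmetic of the gains becomes irrelevant as long as no chain carries a desired signal and an interfering signal to the same level of the same receiver. For nine arbitrary exponents, these two requirements exclude only countably many hyperplanes. We call the remaining exponents \textit{non-resonant}.

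For all non-resonant exponents we determine the whole capacity region within $\mathcal{O}(1)$. With single antennas the result holds for all phases, and the gap is explicit (Theorem~\ref{thm:siso}). The gap grows as resonance is approached, and its order of growth is the best possible for an approximation based on magnitudes (Proposition~\ref{prop:sharp}). With any numbers of antennas the result holds for generic matrices (Theorem~\ref{thm:mimo}). The same proof covers $K$ users with generic matrices and all exponents when $N\geq(K-1)M$ or $M\geq(K-1)N$ (Theorem~\ref{thm:K}). To our knowledge, no bounded-gap description of the fully connected 3-user single-antenna GIC was previously known on a set of exponents of full measure.

Several ingredients come from earlier work. Layered lattice signals and the partition of power levels into intervals were used in~\cite{BrPaTs10,CaJaSh09,SrJaViJaSh08,JaVi10}. Chains of alignment constraints between antenna dimensions appear in~\cite{WaGoJa14,BrCaTs11}. Discrete inputs with interference treated as noise were used in~\cite{EtOr09,DyTuDe16}. Our averaging of pair counts over random linear maps is in the spirit of Kaufman's proof of the projection theorem~\cite{Ka68}. The converse rests on the relation between mutual information and minimum mean-square error (MMSE)~\cite{GuShVe05,PaVe06}, which was applied to codes for the 2-user GIC in~\cite{BuPoSh14}.

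Section~\ref{sec:ch} defines the channel and reduces it to a normal form. Section~\ref{sec:lev} introduces a model of signal levels and the polytope that it defines. Section~\ref{sec:gau} proves that this polytope approximates the Gaussian capacity region and interprets the result. Section~\ref{sec:con} lists what remains open.

\paragraph{Notation}
Logarithms have base 2. We write $x^+=\max\{x,0\}$, applied to each entry of a vector, and $\log^+x=(\log x)^+$. The conjugate transpose of $X$ is $X^H$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\mathbb{Z}[\mathrm{i}]$ is the set of Gaussian integers.

\section{Channel model and preliminaries}
\label{sec:ch}
There are $K\geq2$ users. Transmitter $j$ has $M_j$ antennas, receiver $i$ has $N_i$ antennas, and
\begin{equation}
\label{eq:ch}
y_i=\sum_{j=1}^K\rho^{\alpha_{ji}/2}H_{ji}x_j+z_i,\qquad z_i\sim\mathcal{CN}(0,I).
\end{equation}
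Here $\rho>1$ and $\alpha_{ji}\geq0$. The matrix $H_{ji}$ from transmitter $j$ to receiver $i$ is constant and known to all nodes. Every codeword has average power at most $P$, and $P=1$ unless stated otherwise. Let $\mathcal{C}$ be the capacity region for vanishing average error probability, and let $\Lambda=\max_{j,i}\alpha_{ji}$.

Two regions are \textit{within $\gamma$ bits} if, whenever $R$ belongs to one of them, $(R-\gamma\mathbf{1})^+$ belongs to the other. We write $\mathcal{C}=\mathcal{D}\log\rho+\mathcal{O}(1)$ if this holds with $\gamma$ independent of $\rho$. In that case $\mathcal{D}$ is the GDOF region. A statement holds for \textit{generic} matrices if it holds outside the zero set of a nonzero polynomial in their entries. The polynomial depends only on the numbers of antennas.

For $K=3$, define
\begin{subequations}
\label{eq:res}
\begin{align}
\Delta&=\alpha_{12}+\alpha_{23}+\alpha_{31}-\alpha_{21}-\alpha_{32}-\alpha_{13},\\
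\delta_i&=\alpha_{ik}-\alpha_{jk}+\alpha_{ji}-\alpha_{ii},\qquad (i,j,k)\in\{(1,2,3),(2,3,1),(3,1,2)\},\\
\eta&=\min_{i}\ \min_{m\in\mathbb{Z}}|\delta_i-m\Delta|.
\end{align}
\end{subequations}
The exponents are \textit{non-resonant} if $\Delta\neq0$ and $\eta>0$. Then $\eta\leq|\Delta|/2$. The excluded set is the union of the hyperplanes $\Delta=0$ and $\delta_i=m\Delta$. In the model of~\cite{BaLeKa12}, $\alpha_{ii}=1$, $\alpha_{12}=\alpha_{23}=\alpha_{31}=\alpha_1$, and the other exponents equal $\alpha_2<\alpha_1$. It is non-resonant unless $(1-\alpha_1)/(\alpha_1-\alpha_2)\in 1+3\mathbb{Z}$.

We work in coordinates in which the cross links connect individual antennas. Let $\mathcal{A}_j$ be the set of antennas of transmitter $j$ and $\mathcal{B}_i$ that of receiver $i$. The antennas of \textit{user} $i$ are those in $\mathcal{A}_i\cup\mathcal{B}_i$. An \textit{antenna graph} $\Gamma$ has all antennas as its vertices. Its edges consist of one matching, possibly partial, between $\mathcal{A}_j$ and $\mathcal{B}_i$ for each pair $j\neq i$. The channel is in \textit{normal form} with graph $\Gamma$ if the following hold.
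\begin{itemize}
\item[(N1)] For $j\neq i$, the entry $H_{ji}(b,a)$ is zero unless $ab$ is an edge.
\item[(N2)] There are numbers $c_p>0$, one for each antenna $p$ and constant on each component of $\Gamma$, such that on every edge $|H_{ji}(b,a)|^2=c_a^{\alpha_{ji}}$ if $\alpha_{ji}>0$, and $|H_{ji}(b,a)|\leq1$ if $\alpha_{ji}=0$.
\item[(N3)] If $\alpha_{ii}>0$, any $N_i$ columns of $[H_{ii}\ \ I]$ are linearly independent.
\end{itemize}

A change of coordinates replaces $H_{ji}$ by $V_iH_{ji}U_j$ with invertible $U_j$ and $V_i$. It turns the power constraints into ellipsoids and the noise covariances into $V_iV_i^H$. The ellipsoids lie between two balls, and the covariances lie between two multiples of $I$. Hence
\begin{equation}
\label{eq:sand}
\mathcal{C}'(P_-)\subseteq\mathcal{C}\subseteq\mathcal{C}'(P_+),
\end{equation}
where $\mathcal{C}'(P)$ is the capacity region of~\eqref{eq:ch} with the new matrices and power $P$. The constants $P_\pm>0$ depend only on the $U_j$ and $V_i$.

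\begin{lemma}
\label{lem:nf}
Let $K=3$ and fix the numbers of antennas. There is an antenna graph $\Gamma$ such that, for generic matrices and all exponents with $\Delta\neq0$, a change of coordinates independent of $\rho$ puts the channel in normal form with graph $\Gamma$.
\end{lemma}
\begin{proof}
Write $\mathsf{T}_j$ and $\mathsf{R}_i$ for the transmitters and receivers. The cross matrices are linear maps along the sides of the hexagon
\begin{equation}
\label{eq:hex}
\mathsf{T}_1\to\mathsf{R}_2\leftarrow\mathsf{T}_3\to\mathsf{R}_1\leftarrow\mathsf{T}_2\to\mathsf{R}_3\leftarrow\mathsf{T}_1 .
\end{equation}
We use the classification of such systems of complex linear maps, that is, of representations of a quiver of type $\tilde A_5$ (see~\cite{BuRi87}). Every such system is a direct sum of strings and bands. A string has bases in which each map is a 0-1 matrix with at most one 1 in each row and column. In a band, all six spaces are $\mathbb{C}^m$, five maps are the identity, and the sixth is an invertible Jordan block.

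For each antenna graph $\Gamma$, let $\mathcal{H}_\Gamma$ be the set of tuples $(H_{ji})$ which in some coordinates satisfy (N1), have nonzero entries on all edges, and satisfy the independence in (N3) for all $i$. This set is constructible by Chevalley's theorem. The union of these finitely many sets is dense. Indeed, each Jordan block can be perturbed to a diagonalizable matrix and then diagonalized by the same change of basis in all six spaces. The direct matrices can then be perturbed to satisfy (N3). Therefore one $\mathcal{H}_\Gamma$ is Zariski dense. Being constructible, it contains the complement of the zero set of a nonzero polynomial.

It remains to obtain (N2) by rescaling individual antennas, which preserves (N1) and (N3). Every vertex of $\Gamma$ has degree at most two, so each component is a path or a cycle. On a path, take $c_p=1$ and rescale the antennas one after another. A cycle winds $m\geq1$ times around~\eqref{eq:hex}. Follow it in the order of~\eqref{eq:hex}, and let $\chi$ be the product of the squared moduli on its forward edges divided by the product on its backward edges. Take $c_p=\chi^{1/(m\Delta)}$ and rescale so that (N2) holds with equality on all edges but one. Rescaling does not change $\chi$, so equality holds on the last edge as well.
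\end{proof}

For single antennas, $\Gamma$ is the hexagon itself. If all nodes have $M$ antennas, $\Gamma$ consists of $M$ hexagons, given by the eigenvectors used in~\cite{CaJa08}. The paths that occur for unequal numbers of antennas correspond to the alignment chains of~\cite{WaGoJa14,BrCaTs11}.

\section{Signal-level modeling}
\label{sec:lev}
\subsection{Loads and tilings}
Fix an antenna graph $\Gamma$ and the exponents. A signal is at \textit{level} $t$ at a receiver if its power there is about $\rho^t$. Levels at a transmitter are measured at its own receiver. Level $t$ of transmitter $j$ thus appears at receiver $i$ at level $t+\beta_{ji}$, where
\begin{equation}
\beta_{ji}=\alpha_{ji}-\alpha_{jj}.
\end{equation}
The \textit{range} of antenna $p$ is the interval $(0,T_p)$, where $T_a=\alpha_{jj}$ for $a\in\mathcal{A}_j$ and $T_b=\max_{j\neq i}\alpha_{ji}$ for $b\in\mathcal{B}_i$.

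A \textit{load} is a family of measurable functions $f_p:\mathbb{R}\to[0,1]$, each vanishing outside the range of $p$, such that with $F_p(t)=\int_0^tf_p$,
\begin{align}
f_b(t+\beta_{ji})&\geq f_a(t)&&\text{for each edge $ab$ with $a\in\mathcal{A}_j$, $b\in\mathcal{B}_i$, and all $t>-\beta_{ji}$},\label{eq:L1}\\
\sum_{p\in\mathcal{A}_i\cup\mathcal{B}_i}F_p(t)&\leq N_it&&\text{for each $i$ and all $t\geq0$}.\label{eq:L2}
\end{align}
One can read $f_a(t)$ as the fraction of level $t$ that carries data, and $f_b(t)$ as the fraction occupied by interference. By~\eqref{eq:L1}, interference takes at least as much room as each interferer. By~\eqref{eq:L2}, whatever arrives below level $t$ must fit below level $t$. An individual level may be overloaded if there is room under it. Define
\begin{equation}
\label{eq:D}
\mathcal{D}=\Big\{(d_1,\dots,d_K):\ d_j=\sum_{a\in\mathcal{A}_j}F_a(\alpha_{jj})\text{ for some load}\Big\}.
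\end{equation}
This set is convex. It is closed under decreasing a coordinate toward zero, and it scales linearly with the exponents.

A \textit{tiling} cuts each range at finitely many points into open intervals, called \textit{cells}, subject to one requirement. For each edge $ab$ with $a\in\mathcal{A}_j$ and $b\in\mathcal{B}_i$, and each cell $v$ of $a$, the translate $v+\beta_{ji}$ either is a cell of $b$ or lies in $(-\infty,0]$. In the first case the two cells are \textit{adjacent}. The connected components of the resulting graph on cells are called \textit{classes}. Let $t_v$ be the upper end of cell $v$ and $\lambda_v$ its length. All cells of a class have the same length. A tiling is \textit{proper} if the following hold.
\begin{itemize}
\item[(T1)] Every class is a tree.
\item[(T2)] Two distinct cells that lie in the same class and belong to the same user are disjoint as intervals.
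\end{itemize}

\begin{lemma}
\label{lem:lp}
Given a tiling, $d\in\mathcal{D}$ if and only if there are numbers $m_v\in[0,\lambda_v]$ such that $d_j$ is the sum of $m_v$ over the cells of transmitter $j$, and
\begin{subequations}
\label{eq:lp}
\begin{align}
m_{v'}&\geq m_v&&\text{for each transmit cell $v$ and adjacent receive cell $v'$},\label{eq:lp1}\\
\sum_{v\text{ of user }i}\big(m_v-(t_v-t)^+\big)^+&\leq N_it&&\text{for each $i$ and each upper end $t$ of a cell of user $i$}.\label{eq:lp2}
\end{align}
\end{subequations}
In particular, $\mathcal{D}$ is a polytope.
\end{lemma}
\begin{proof}
Given a load, let $m_v$ be its integral over $v$. Then~\eqref{eq:L1} gives~\eqref{eq:lp1}. At most $(t_v-t)^+$ of this integral lies above level $t$, so~\eqref{eq:L2} gives~\eqref{eq:lp2}.

Conversely, given the $m_v$, let $f_p$ be the indicator of the union of the intervals $(t_v-m_v,t_v)$ over the cells of $p$. Then~\eqref{eq:L1} holds, and
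\begin{equation}
\label{eq:top}
F_p(t)=\sum_{v\text{ on }p}\big(m_v-(t_v-t)^+\big)^+ .
\end{equation}
The sum of these functions over the antennas of user $i$ vanishes at $0$. It is convex on each interval with no upper end in its interior, and it is constant after the last upper end. Hence~\eqref{eq:lp2} implies~\eqref{eq:L2}. Finally, each left side in~\eqref{eq:lp2} is convex and piecewise linear in $(m_v)$, so the feasible set is a polytope.
\end{proof}

\subsection{Case of three users}
\begin{lemma}
\label{lem:three}
Let $K=3$. For any antenna graph and non-resonant exponents, there is a proper tiling with at most $9+5.5\Lambda/\eta$ cells per antenna.
\end{lemma}
\begin{proof}
A step from $\mathsf{T}_j$ to $\mathsf{R}_i$ shifts levels by $\beta_{ji}$, and the reverse step shifts them by $-\beta_{ji}$. One turn around~\eqref{eq:hex} shifts them by $\Delta$. We can therefore choose offsets $\theta(\cdot)$ on the circle $\mathbb{R}/\Delta\mathbb{Z}$ with $\theta(\mathsf{R}_i)-\theta(\mathsf{T}_j)=\beta_{ji}$ for all $j\neq i$. The \textit{residue} of level $t$ at a node is $t$ minus the offset of that node. Residues are preserved by every step. The walk $\mathsf{T}_i,\mathsf{R}_k,\mathsf{T}_j,\mathsf{R}_i$ shows that $\theta(\mathsf{R}_i)-\theta(\mathsf{T}_i)=\delta_i$ modulo $\Delta$.

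Mark on the circle the residues of level $0$ at all six nodes, and of level $\alpha_{jj}$ at each $\mathsf{T}_j$. The upper end of a receive range equals $\alpha_{jj}+\beta_{ji}$ for some $j$, so its residue is also marked. The marks cut the circle into at most nine arcs. Divide each arc of length $\ell$ into $\lceil\ell/\eta\rceil$ equal parts. Cut every range at the levels whose residues are marks or division points.

Both ends of each range are marked, so every cell is a full copy of one part. The translate of a transmit cell along an edge ends at or below $\alpha_{ji}$ and does not contain $0$. It is thus a receive cell or lies in $(-\infty,0]$, and we have a tiling. A range contains at most $9\lceil\Lambda/|\Delta|\rceil$ copies of arcs, and division adds at most $\Lambda/\eta$ cells. Since $|\Delta|\geq2\eta$, the count follows.

A cell has at most one neighbor at each node. A path or cycle of cells therefore moves around the hexagon without reversing. If it returns to its initial node, it has shifted levels by a nonzero multiple of $\Delta$. This excludes cycles and proves (T1). It also shows that two cells of one class at the same node are translates by at least $|\Delta|$. Two cells of one class at $\mathsf{T}_i$ and $\mathsf{R}_i$ are translates by an element of $\delta_i+\Delta\mathbb{Z}$, hence by at least $\eta$. All cells have length at most $\eta$, so (T2) holds.
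\end{proof}

\subsection{Case of star graphs}
\begin{lemma}
\label{lem:star}
Suppose that each component of $\Gamma$ is a star or a single vertex. Then for all exponents there is a proper tiling with at most $2K$ cells per antenna.
\end{lemma}
\begin{proof}
A star contains at most one antenna of each user. Use the shifts $\beta_{ji}$ on its edges to place its at most $K$ ranges on a common axis, and cut each range at the ends of all of them. This gives a tiling. Each class is a copy of a connected part of a star. It is a tree with at most one cell of each user, so (T1) and (T2) hold.
\end{proof}

\section{Gaussian IC}
\label{sec:gau}
We first compare $\mathcal{C}$ with $\mathcal{D}\log\rho$ for channels in normal form. The other cases follow from this comparison. The converse uses the following known result.

\begin{lemma}[\cite{GuShVe05,PaVe06}]
\label{lem:immse}
Let $X$ be a random matrix with $n$ columns and finite second moment. Let $Z$ be independent of $X$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and let $D=\mathrm{diag}(2^{u_p/2})$. Then $\partial I(X;DX+Z)/\partial u_p$ equals the MMSE of row $p$ of $DX$ given $DX+Z$.
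\end{lemma}

This MMSE lies in $[0,n]$, because row $p$ of the observation is itself an estimate with mean-square error $n$.

\subsection{Case of a channel in normal form}
\begin{theorem}
\label{thm:main}
Suppose that the channel is in normal form and has a proper tiling with at most $L$ cells per antenna. Then, for any $P>0$ and all $\rho>1$, $\mathcal{C}$ is within $\gamma_0(L+1)$ bits of $\mathcal{D}\log\rho$. The constant $\gamma_0$ depends only on the matrices, $P$, the $c_p$ and $\Lambda$. If all $c_p=1$, it does not depend on $\Lambda$.
\end{theorem}
\begin{proof}
Put $\rho_p=c_p\rho$ and $\bar c=\max_p\max\{c_p,1/c_p\}^{\Lambda}$. Then $1/\bar c\leq c_p^t\leq\bar c$ for $|t|\leq\Lambda$.

\medskip
\noindent 1) \textit{Achievability}

Fix $d\in\mathcal{D}$ and numbers $m_v$ as in Lemma~\ref{lem:lp}, and let $F_p$ be given by~\eqref{eq:top}. A user with $\alpha_{ii}=0$ has $d_i=0$. It stays silent and its receiver is ignored.

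Let $\sigma^2=P/(\bar c\max_jM_j)$. For an antenna $p$ of a remaining user $i$, let $h_p$ be the corresponding column of $[H_{ii}\ \ I]$. Choose $\Omega\geq1$ such that
\begin{equation}
\label{eq:Om}
\Omega^{-1}\leq\sigma c_p^{t/2}\|h_p\|\leq\Omega\qquad\text{for all these $p$ and all }|t|\leq\Lambda .
\end{equation}
By (N3) and continuity, there are $\epsilon,\zeta\in(0,1]$ with the following property. Take at most $N_i$ distinct antennas of user $i$, and for each of them a vector within distance $\epsilon$ of $h_p/\|h_p\|$. Then these vectors have Gram determinant at least $\zeta$. Define $\kappa$ by
\begin{equation}
\label{eq:kappa}
2^\kappa=8(K-1)^2\Omega^4/\epsilon^2 .
\end{equation}

\smallskip
\noindent a) \textit{Codebook generation and encoding}

For each cell $v$, let $Q_v$ be the largest number in $\{1,2,4,\dots\}$ with $Q_v^2\leq\max\{1,2^{-\kappa}\rho^{m_v}\}$. Call $v$ \textit{active} if $Q_v\geq2$. Then
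\begin{equation}
\label{eq:Q}
\log Q_v^2\geq m_v\log\rho-\kappa-2\ \text{ for all }v,\qquad
\rho^{\lambda_v}\geq\rho^{m_v}\geq2^\kappa Q_v^2\geq4\ \text{ for active }v.
\end{equation}
If a transmit cell $v$ is adjacent to a receive cell $v'$, then $Q_v$ divides $Q_{v'}$ by~\eqref{eq:lp1}.

Next we choose a complex scalar $s_v$ for each cell. Let $|s_v|^2=\sigma^2\rho_a^{t_v-\alpha_{jj}}$ for a cell on $a\in\mathcal{A}_j$, and $|s_v|^2=\sigma^2\rho_b^{t_v}$ for a cell on a receive antenna $b$. We require
\begin{equation}
\label{eq:align}
\rho^{\alpha_{ji}/2}H_{ji}(b,a)\,s_v=s_{v'}
\end{equation}
whenever $v$ on $a\in\mathcal{A}_j$ is adjacent to $v'$ on $b\in\mathcal{B}_i$. Adjacency implies $\alpha_{ji}>0$, so the moduli in~\eqref{eq:align} agree by (N2). By (T1), the phases can be chosen one after another along each class.

Group $n$ channel uses into one symbol, and write signals as matrices with $n$ columns. Give each class an independent $n\times n$ matrix with i.i.d. $\mathcal{CN}(0,1/n)$ entries. Let $G_{[v]}$ be the matrix of the class of $v$, and let $G$ be the collection of all these matrices. For each active transmit cell $v$, independently draw a row vector $w_v\in\mathbb{C}^n$. Its $2n$ real coordinates are independent and uniform on
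\[
\Big\{\frac{2k-1-Q_v}{2Q_v}:k=1,\dots,Q_v\Big\}.
\]
Antenna $a$ sends $\sum_v s_vw_vG_{[v]}$, where the sum is over its active cells. We use $G$ as a time-sharing variable. A sequence of independent copies of $G$ is fixed as part of the code, and the codewords are drawn symbol by symbol from this input distribution given $G$.

The $w_v$ have zero mean, and $E\|w_vG_{[v]}\|^2\leq n/6$. By~\eqref{eq:Q}, $\rho^{t_v}$ falls by a factor of at least 4 from one active cell of an antenna to the next lower one. Each antenna thus uses power at most $\sigma^2\bar c\cdot\frac43\cdot\frac16$, and each transmitter uses at most $P/4$. Consider the cells of transmitter $j$ whose translates lie in $(-\infty,0]$ at receiver $i$. By the same calculation and (N2), they arrive there with total power at most $P/4$.

\smallskip
\noindent b) \textit{Decoding}

Each receiver decodes only its own message and treats the interference as noise with its actual distribution. By the standard random coding argument with coded time sharing~\cite{GaKi11}, the rates $\frac1nI(X_i;Y_i|G)$ are simultaneously achievable.

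Fix a receiver $i$ and put $N=N_i$. Let $\mathcal{V}$ be the set of active cells of user $i$, on both its transmit and its receive antennas. For a receive cell $v'\in\mathcal{V}$, let $w_{v'}$ be the sum of the $w_v$ over its active neighbors, of which there are at most $K-1$. Put $W=(w_v)_{v\in\mathcal{V}}$. By~\eqref{eq:align},
\begin{equation}
\label{eq:rx}
Y_i=\mu(W)+Z',\qquad \mu(W)=\sum_{v\in\mathcal{V}}\phi_v\,w_vG_{[v]},\qquad E\|Z'\|^2\leq n\Big(N+\frac{(K-1)P}{4}\Big).
\end{equation}
Here $Z'$ is the noise plus the interference below level $0$. If $v$ is on antenna $p$, the column vector $\phi_v$ is a multiple of $h_p$, and~\eqref{eq:Om} gives
\begin{equation}
\label{eq:phi}
\Omega^{-1}\rho^{t_v/2}\leq\|\phi_v\|\leq\Omega\rho^{t_v/2}.
\end{equation}
Since $W$ includes all symbols of transmitter $i$, \eqref{eq:Q} implies
\begin{equation}
\label{eq:rate}
\tfrac1nI(X_i;Y_i|G)\geq d_i\log\rho-(\kappa+2)M_iL-\tfrac1nH(W|Y_i,G).
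\end{equation}

\smallskip
\noindent c) \textit{Error analysis}

It remains to bound the equivocation in~\eqref{eq:rate}. The difference of two values of $W$ lies in the set
\[
\mathcal{U}=\big\{(u_v)_{v\in\mathcal{V}}:\ Q_vu_v\in\mathbb{Z}[\mathrm{i}]^n,\ \|u_v\|^2\leq2(K-1)^2n\big\}.
\]
For receive cells this uses the divisibility noted after~\eqref{eq:Q}. For any conditional distribution $q$ we have $H(W|Y_i,G)\leq E[-\log q(W|Y_i,G)]$. Take $q(w|Y_i,G)$ proportional to $\exp(-2\|Y_i-\mu(w)\|^2)$ on the support of $W$. The inequality $2\|Z'+\mu\|^2\geq\|\mu\|^2-2\|Z'\|^2$ and Jensen's inequality give
\begin{equation}
\label{eq:equiv}
H(W|Y_i,G)\leq4E\|Z'\|^2\log e+\log\sum_{u\in\mathcal{U}}E\exp(-\|\mu(u)\|^2).
\end{equation}

Fix $u\in\mathcal{U}$. Within each class, order the cells of $\mathcal{V}$ from the highest to the lowest, which is possible by (T2). Apply the Gram-Schmidt procedure to the $u_v$ in this order:
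\[
u_v=\sqrt n\Big(r_ve_v+\sum_{v'\text{ above }v}r_{vv'}e_{v'}\Big).
\]
Here $\sqrt n\,r_v$ is the distance from $u_v$ to the span of the earlier vectors of its class. If $r_v=0$, we set $e_v=0$ and give $e_v$ the coefficient zero in all later vectors. All coefficients have modulus at most $\sqrt2(K-1)$. Now
\[
\mu(u)=\sum_{v\in\mathcal{V}}\psi_v\,\big(\sqrt n\,e_vG_{[v]}\big),\qquad
\psi_v=r_v\phi_v+\sum_{v'\text{ below }v}r_{v'v}\phi_{v'},
\]
where the last sum stays in the class of $v$. The rows $\sqrt n\,e_vG_{[v]}$ with $e_v\neq0$ are independent standard Gaussian vectors. The columns of $\mu(u)$ are therefore i.i.d. Gaussian, and
\begin{equation}
\label{eq:gauss}
E\exp(-\|\mu(u)\|^2)=\det\Big(I+\sum_v\psi_v\psi_v^H\Big)^{-n}.
\end{equation}

The main step is the bound
\begin{equation}
\label{eq:key}
\det\Big(I+\sum_v\psi_v\psi_v^H\Big)\geq\zeta\,\Omega^{-2N}\prod_{v\in\mathcal{V}}\max\{1,Q_vr_v\}^2 .
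\end{equation}
Call $v$ \textit{visible} if $Q_vr_v\geq1$. We first show that a visible cell cannot be cancelled by the rest of its class. By (T2), the $k$th cell below $v$ in its class has upper end at most $t_v-k\lambda_v$. By~\eqref{eq:Q}, $\rho^{-\lambda_v/2}\leq1/2$, and $\rho^{-\lambda_v/2}\leq2^{-\kappa/2}r_v$ if $v$ is visible. Using~\eqref{eq:phi} and~\eqref{eq:kappa}, we get for visible $v$
\begin{equation}
\label{eq:pert}
\|\psi_v-r_v\phi_v\|\leq2\sqrt2(K-1)\,\Omega\,\rho^{(t_v-\lambda_v)/2}\leq\epsilon\|r_v\phi_v\| .
\end{equation}

For visible $v$, define $\tau_v\leq t_v$ by $\rho^{\tau_v}=\rho^{t_v}\min\{1,r_v^2\}$. Since $r_v^2\leq2(K-1)^2\leq2^\kappa$, \eqref{eq:Q} gives
\begin{equation}
\label{eq:vis}
1\leq(Q_vr_v)^2\leq\rho^{\,m_v-(t_v-\tau_v)} .
\end{equation}
In particular $\tau_v\geq0$. For each antenna $p$ of user $i$, let $\tau_p$ be the largest $\tau_v$ among its visible cells, or $0$ if there are none. By~\eqref{eq:top} and~\eqref{eq:vis}, the product in~\eqref{eq:key} is at most $\rho^{\sum_pF_p(\tau_p)}$.

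Let $\mathcal{S}$ consist of $N$ antennas with the largest values of $\tau_p$, and let $\tau^*$ be the smallest of these $N$ values. Each $F_p$ is nondecreasing with slope at most one. Applying~\eqref{eq:L2} at $\tau^*$ gives
\begin{equation}
\label{eq:hall}
\sum_pF_p(\tau_p)\leq\sum_pF_p(\tau^*)+\sum_{p\in\mathcal{S}}(\tau_p-\tau^*)\leq\sum_{p\in\mathcal{S}}\tau_p .
\end{equation}
For each $p\in\mathcal{S}$ that has a visible cell, choose one with $\tau_v=\tau_p$. The determinant in~\eqref{eq:key} is at least the Gram determinant of the chosen $\psi_v$. By~\eqref{eq:pert}, the choice of $\zeta$, and~\eqref{eq:phi}, this is at least
\[
\zeta\prod_{v\text{ chosen}}\|r_v\phi_v\|^2\geq\zeta\,\Omega^{-2N}\rho^{\sum_{p\in\mathcal{S}}\tau_p}.
\]
Together with~\eqref{eq:hall}, this proves~\eqref{eq:key}.

Finally, we count the $u\in\mathcal{U}$ with given values of $k_v=\lfloor Q_vr_v\rfloor$. Suppose that the earlier vectors in the class of $v$ have been chosen. The projection of $Q_vu_v$ on their span lies in a ball of radius $\sqrt{2n}(K-1)Q_v$ in a space of dimension at most $|\mathcal{V}|$. This ball can be covered by $C_0$ balls of radius $\sqrt n/4$, with $C_0$ independent of $n$. The lattice point $Q_vu_v$ is within $(k_v+5/4)\sqrt n$ of one of their centers. The unit cube around it has half-diagonal $\sqrt{n/2}$, so it lies within $(k_v+2)\sqrt n$ of that center. By comparing volumes in $\mathbb{R}^{2n}$, the number of choices for $u_v$ is at most
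\[
C_0\frac{\big(\pi n(k_v+2)^2\big)^n}{n!}\leq C_0\big(9\pi e\max\{1,k_v\}^2\big)^n .
\]
The number of possible tuples $(k_v)$ is bounded independently of $n$. The factors $\max\{1,k_v\}^{2n}$ in the count are cancelled by~\eqref{eq:gauss} and~\eqref{eq:key}. Hence
\[
\sum_{u\in\mathcal{U}}E\exp(-\|\mu(u)\|^2)\leq C_1\big((9\pi e)^{|\mathcal{V}|}\,\Omega^{2N}/\zeta\big)^n,
\]
with $C_1$ independent of $n$. We insert this in~\eqref{eq:equiv} and~\eqref{eq:rate}, use $|\mathcal{V}|\leq(M_i+N_i)L$, and let $n\to\infty$ with $\rho$ fixed. The rates $(d_i\log\rho-\gamma_i^{\rm in})^+$ are then achievable, where
\begin{equation}
\label{eq:gin}
\gamma_i^{\rm in}=\big[(\kappa+2)M_i+(M_i+N_i)\log(9\pi e)\big]L+\big(4N_i+(K-1)P\big)\log e+\log\frac{\Omega^{2N_i}}{\zeta}.
\end{equation}

\medskip
\noindent 2) \textit{Converse}

We may assume that all $\rho_p>1$. This is automatic if all $c_p=1$. Otherwise it can fail only for bounded $\rho$, where $\mathcal{C}$ is bounded and the claim follows by enlarging $\gamma_0$.

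Take a code of length $n$ with rates $R_j$ and independent codewords $X_j$. By Fano's inequality, $R_i\leq\frac1nI(X_i;Y_i)+\varepsilon_n$, where $\varepsilon_n\to0$ along a reliable sequence of codes. Let $S_i=\sum_{j\neq i}\rho^{\alpha_{ji}/2}H_{ji}X_j$, and put
\[
D_j(t)=\mathrm{diag}\big(\rho_a^{(\alpha_{jj}-t)/2}\big)_{a\in\mathcal{A}_j},\qquad
E_i(t)=\mathrm{diag}\big(\rho_b^{-t/2}\big)_{b\in\mathcal{B}_i}.
\]
With $Z$ denoting independent standard noise of the appropriate size, define
\begin{align*}
\Phi_i(t)&=\tfrac1nI\big(X_i;D_i(t)X_i+Z\big),\\
\Psi_i(t)&=\tfrac1nI\big(S_i;E_i(t)S_i+Z\big),\\
\Theta_i(t)&=\tfrac1nI\big(X_i,S_i;Y_i(t)\big),\qquad Y_i(t)=E_i(t)\big(\rho^{\alpha_{ii}/2}H_{ii}X_i+S_i\big)+Z .
\end{align*}
For $t$ in the range of $a\in\mathcal{A}_j$, let $nf_a(t)$ be the MMSE of row $a$ of $D_j(t)X_j$ given $D_j(t)X_j+Z$. Define $f_b(t)$ in the same way from $E_i(t)S_i$. Set both functions to zero outside their ranges. They take values in $[0,1]$. For $0\leq t\leq\alpha_{ii}$, Lemma~\ref{lem:immse} gives
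\begin{subequations}
\label{eq:int}
\begin{align}
\Phi_i(0)-\Phi_i(t)&=\sum_{a\in\mathcal{A}_i}F_a(t)\log\rho_a,\\
\Psi_i(0)-\Psi_i(t)&\geq\sum_{b\in\mathcal{B}_i}F_b(t)\log\rho_b,\\
\Theta_i(0)-\Theta_i(t)&\leq t\sum_{b\in\mathcal{B}_i}\log\rho_b .
\end{align}
\end{subequations}

These functions satisfy~\eqref{eq:L1}. To see this, take an edge $ab$ and a level $t$ in the range of $a$ with $t+\beta_{ji}>0$. Then $\alpha_{ji}>0$, and (N1) and (N2) give
\[
E_i(t+\beta_{ji})\,\rho^{\alpha_{ji}/2}H_{ji}=\Pi D_j(t),
\]
where $\Pi$ has entries of modulus one on a matching and zeros elsewhere. Revealing all codewords other than $X_j$ can only decrease the MMSE that defines $f_b(t+\beta_{ji})$. The task is then to estimate row $a$ of $D_j(t)X_j$ from $\Pi D_j(t)X_j+Z$. Up to phases, this observation consists of some rows of $D_j(t)X_j+Z$ and some rows of pure noise. The resulting MMSE is at least $nf_a(t)$.

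Next we show that~\eqref{eq:L2} nearly holds. The chain rule gives $\Theta_i(t)=\frac1nI(X_i;Y_i(t))+\Psi_i(t)$, and so
\begin{equation}
\label{eq:c1}
\Theta_i(0)\geq R_i-\varepsilon_n+\Psi_i(0).
\end{equation}
For an upper bound at $0\leq t\leq\alpha_{ii}$, give $S_i$ to the receiver as side information. Its observation becomes $\tilde HD_i(t)X_i+Z$, where $\tilde H=\rho^{\alpha_{ii}/2}E_i(t)H_{ii}D_i(t)^{-1}$. The powers of $\rho$ cancel in $\tilde H$, so $\|\tilde H\|\leq\bar c\|H_{ii}\|$. The observation is thus a degraded version of $\max\{1,\bar c\|H_{ii}\|\}D_i(t)X_i+Z$. By Lemma~\ref{lem:immse},
\begin{equation}
\label{eq:c2}
\Theta_i(t)\leq\Phi_i(t)+\Psi_i(t)+2M_i\log^+(\bar c\|H_{ii}\|).
\end{equation}
Also $\Phi_i(0)\leq\frac1nH(X_i)\leq R_i$. Combine this with~\eqref{eq:int}--\eqref{eq:c2}, and replace each $\log\rho_p$ by $\log\rho$ at a cost of at most $\log\bar c$ per term. For $0\leq t\leq\alpha_{ii}$ we obtain
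\begin{equation}
\label{eq:c3}
\sum_{p\in\mathcal{A}_i\cup\mathcal{B}_i}F_p(t)\leq N_it+\frac{\nu_i+\varepsilon_n}{\log\rho},\qquad
\nu_i=2M_i\log^+(\bar c\|H_{ii}\|)+(M_i+2N_i)\log\bar c .
\end{equation}
The power constraint gives $\Phi_i(\alpha_{ii})\leq M_i\log(1+P)$. Using~\eqref{eq:c1}, then~\eqref{eq:c2} at $t=0$, and then~\eqref{eq:int}, we also get
\begin{equation}
\label{eq:c4}
R_i\leq\sum_{a\in\mathcal{A}_i}F_a(\alpha_{ii})\log\rho+M_i\log(1+P)+\nu_i+\varepsilon_n .
\end{equation}

To remove the error term in~\eqref{eq:c3}, set all $f_a$ with $a\in\mathcal{A}_i$ to zero below a level $t_0$. Choose $t_0$ so that the total integral removed is $(\nu_i+\varepsilon_n)/\log\rho$, or take $t_0=\alpha_{ii}$ if less is available. This preserves~\eqref{eq:L1}. Below $t_0$, only the $N_i$ receive antennas contribute to~\eqref{eq:L2}, so it holds there. Between $t_0$ and $\alpha_{ii}$ it follows from~\eqref{eq:c3}. Above $\alpha_{ii}$, its left side has slope at most $N_i$.

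After doing this for every user we have a load. By~\eqref{eq:c4}, the corresponding $d\in\mathcal{D}$ satisfies $R_i\leq d_i\log\rho+\gamma_i^{\rm out}+2\varepsilon_n$, where
\begin{equation}
\label{eq:gout}
\gamma_i^{\rm out}=M_i\log(1+P)+2\nu_i .
\end{equation}
Since $\mathcal{D}$ is compact by Lemma~\ref{lem:lp}, letting $n\to\infty$ completes the proof.
\end{proof}

The proof needs no Diophantine condition on the gains. Two signals at a receiver that belong to different classes are separated by independent random matrices. Two signals of the same class share a matrix, as alignment requires, but they are either merged into one lattice point or separated in level by (T2).

\subsection{Case of three single-antenna users}
\begin{theorem}
\label{thm:siso}
Consider the 3-user channel $y_i=\sum_jg_{ji}x_j+z_i$ with complex gains, unit power and unit noise. Put $\alpha_{ji}=\log^+|g_{ji}|^2$, and suppose that these numbers are non-resonant. Let $\mathcal{D}$ be the polytope~\eqref{eq:D} for the hexagon. If $R\in\mathcal{C}$, then $(R-\mathbf{1})^+\in\mathcal{D}$. If $d\in\mathcal{D}$, then $(d-\gamma\mathbf{1})^+\in\mathcal{C}$, where
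\begin{equation}
\label{eq:gap}
\gamma=205+120\,\frac{\Lambda}{\eta}.
\end{equation}
\end{theorem}
\begin{proof}
Take $\rho=2$ and $H_{ji}=2^{-\alpha_{ji}/2}g_{ji}$. Then $|H_{ji}|\leq1$, with equality if $\alpha_{ji}>0$. The channel is in normal form with all $c_p=1$. In the proof of Theorem~\ref{thm:main} we have $\nu_i=0$, so~\eqref{eq:gout} equals 1. We can take $\sigma=\Omega=1$, $\epsilon=1/2$ and $\zeta=1/4$, which gives $\kappa=7$. Since $\log(9\pi e)<6.27$, \eqref{eq:gin} is less than $21.54L+10.7$. Lemma~\ref{lem:three} gives $L\leq9+5.5\Lambda/\eta$, and~\eqref{eq:gap} follows.
\end{proof}

The ratio $\Lambda/\eta$ does not change when all exponents are multiplied by the same number. If $|g_{ji}|^2=\rho^{\alpha_{ji}}$ with fixed non-resonant exponents, the bound~\eqref{eq:gap} is therefore the same for every $\rho$ and all phases. Real gains, including integers, are covered. We have not tried to make the numerical constants small. The linear dependence on $\Lambda/\eta$, however, cannot be improved.

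\begin{proposition}
\label{prop:sharp}
Suppose that some region depending only on the magnitudes $|g_{ji}|$ is within $\varphi(\Lambda/\eta)$ bits of $\mathcal{C}$ for all channels of Theorem~\ref{thm:siso}. Then $\liminf_{x\to\infty}\varphi(x)/x>0$.
\end{proposition}
\begin{proof}
Let $g_{ji}=\sqrt S\,h_{ji}$ with $S\geq1$, $h_{12}=4$, all other cross coefficients equal to 1, and $|h_{ii}|=2$. Then $\Delta=4$, $\eta=2$ and $\Lambda=4+\log S$.

By~\cite[Theorem 2]{EtOr09}, a real 3-user GIC with nonzero rational coefficients has strictly fewer than $3/2$ DOF. One complex channel use with real gains amounts to two real uses. For $h_{ii}=2$, the sum capacity is thus at most $(3/2-\epsilon_0)\log S$ for some $\epsilon_0>0$ and all large $S$.

For $h_{ii}=2\mathrm{i}$, send real inputs and keep the imaginary parts of the outputs, as in~\cite{CaJaWa10}. This removes all interference and achieves a sum rate of at least $\frac32\log S$. The two channels have the same magnitudes, so their capacity regions are within $2\varphi$ bits. Hence $6\varphi(2+\frac12\log S)\geq\epsilon_0\log S$ for large $S$.
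\end{proof}

\subsection{Case of three users with arbitrary numbers of antennas}
\begin{theorem}
\label{thm:mimo}
Let $K=3$, let the $M_j$ and $N_i$ be arbitrary, and let $\Gamma$ be the graph of Lemma~\ref{lem:nf}. For generic matrices and all non-resonant exponents,
\begin{equation}
\mathcal{C}=\mathcal{D}\log\rho+\mathcal{O}(1),
\end{equation}
where $\mathcal{D}$ is the polytope~\eqref{eq:D}. The gap depends only on the matrices and the exponents.
\end{theorem}
\begin{proof}
Put the channel in normal form by Lemma~\ref{lem:nf}, and take the tiling of Lemma~\ref{lem:three}. Neither depends on $\rho$. Apply Theorem~\ref{thm:main} to both outer regions in~\eqref{eq:sand}. The polytope $\mathcal{D}$ does not depend on the power, so it is the same for both.
\end{proof}

\subsection{Case of $K$ users with many antennas at one end}
\begin{theorem}
\label{thm:K}
Suppose that $N_i\geq\sum_{j\neq i}M_j$ for all $i$, or that $M_j\geq\sum_{i\neq j}N_i$ for all $j$. In the first case, let $\Gamma$ consist of disjoint stars, one centered at each transmit antenna, with one leaf at each unintended receiver. In the second case, exchange the roles of transmitters and receivers. Any remaining antennas are isolated. For generic matrices, there is a constant $\gamma$, depending only on the matrices, such that $\mathcal{C}$ is within $\gamma$ bits of $\mathcal{D}\log\rho$ for all $\rho>1$ and all exponents.
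\end{theorem}
\begin{proof}
In the first case, the columns of the $H_{ji}$ with $j\neq i$, completed by a fixed set of coordinate vectors, generically form a basis at receiver $i$. In the second case, the rows of the $H_{ji}$ with $i\neq j$, completed in the same way, give coordinates at transmitter $j$. In these coordinates the cross matrices are 0-1 matrices with graph $\Gamma$, and (N3) holds for generic direct matrices. This is a normal form with all $c_p=1$, and the coordinates do not depend on the exponents. Now apply Lemma~\ref{lem:star}, Theorem~\ref{thm:main} and~\eqref{eq:sand}.
\end{proof}

For generic matrices, the first case gives the $K$-user characterization anticipated in~\cite{BaLeKa12}. The range of a transmit antenna is cut only at the noise floors of the other $K-1$ receivers. It therefore carries at most $K$ layers, as predicted there, although our inputs are not Gaussian.

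\subsection{Further interpretation of the region}
For single antennas, setting $f_p=1/2$ on every range always gives a load. Under the hypothesis of Theorem~\ref{thm:siso}, all three users can thus simultaneously achieve $\frac12\log|g_{ii}|^2$ up to the gap~\eqref{eq:gap}.

Consider next the cyclic model of~\cite{BaLeKa12}. By convexity and symmetry, the largest symmetric point $d_{sym}$ of $\mathcal{D}$ is attained by a load that is the same for all users. Take $M=1$, $N=2$ and $\alpha_2>1$. Conditions~\eqref{eq:L1} and~\eqref{eq:L2} at $t=1$ give
\[
d_{sym}+(d_{sym}-\alpha_1+1)^++(d_{sym}-\alpha_2+1)^+\leq2 .
\]
Any $d_{sym}\leq1$ that satisfies this is attained by using the top transmit levels. Hence $d_{sym}=\min\{1,(\alpha_1+\alpha_2)/3\}$, in agreement with~\cite{BaLeKa12}.

With $M=N=1$, the chains of levels become visible in the answer. Let $\alpha_1=1+\beta$ and $\alpha_2=1-\beta$ with $0<\beta\leq1$, so that $\eta=3\beta$. Let $r$ be the distance from 1 to the nearest multiple of $2\beta$. Then
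\begin{equation}
\label{eq:saw}
d_{sym}=\frac{1+r}{2}.
\end{equation}
To prove this, call a level $t$ even or odd according to the parity of $\lfloor t/\beta\rfloor$. If data occupy the even levels, interference occupies only odd levels, and this load attains~\eqref{eq:saw}. For the upper bound, pair each even level $t>0$ with $t+\beta$ whenever $t+\beta<1$. The unpaired levels in $(0,1)$ have measure $r$. On each pair, \eqref{eq:L1} shows that the receive load is at least the transmit load in total. Hence~\eqref{eq:L2} at $t=1$ gives $d_{sym}+(d_{sym}-r)\leq1$.

As $\beta$ decreases to zero, \eqref{eq:saw} returns to $1/2$ infinitely often. The GDOF surface thus has infinitely many faces, whereas the surface for $N=2$ in~\cite{BaLeKa12} has twelve. For $|g_{ji}|^2=\rho^{\alpha_{ji}}$, Theorem~\ref{thm:siso} places the symmetric capacity within $245+40/\beta$ bits of $\frac12(1+r)\log\rho$ for all phases.

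Finally, $\mathcal{D}$ does not change when all links are reversed. Take a load, and allow the receive functions to extend above their ranges for the moment. For each $i$, raise all $f_b$ with $b\in\mathcal{B}_i$ to 1 on an interval $(t_0,\alpha_{ii})$, chosen so that~\eqref{eq:L2} becomes an equality at $\alpha_{ii}$. The slack in~\eqref{eq:L2} is nonincreasing on this interval, so~\eqref{eq:L2} remains valid. For each antenna $p$ of user $i$, put
\[
\tilde f_p(t)=1-f_p(\alpha_{ii}-t)
\]
on its range in the reversed channel. Taking complements in~\eqref{eq:L1} gives~\eqref{eq:L1} for the reversed links. The equality at $\alpha_{ii}$ and~\eqref{eq:L2} at $\alpha_{ii}-t$ give $\sum_p\tilde F_p(t)\leq M_it$ for $t\leq\alpha_{ii}$, and hence for all $t$. The same equality gives $\sum_{b\in\mathcal{B}_i}\tilde F_b(\alpha_{ii})=d_i$. So $\tilde f$ is a load of the reversed channel with the same $d$.

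Reversal replaces $\Delta$ by $-\Delta$ and $\delta_i$ by $\delta_i+\Delta$, so it preserves $\eta$. By Theorem~\ref{thm:siso}, a non-resonant 3-user single-antenna channel and its reciprocal have capacity regions within $206+120\Lambda/\eta$ bits. For two users, approximate reciprocity was proved in~\cite{KaVa13}.

\section{Conclusion}
\label{sec:con}
For non-resonant exponents, the capacity region of the 3-user GIC is within an SNR-independent gap of a polytope given by a finite linear program. This holds for all phases with single antennas, and for generic matrices with any numbers of antennas. Unequal link strengths make every alignment chain finite, and each layer of a chain costs a bounded number of bits.

Two questions remain open here. The first concerns resonant exponents, which include the fully symmetric channel and are covered only under the antenna conditions of Theorem~\ref{thm:K}. Proposition~\ref{prop:sharp} shows that an approximation valid uniformly near resonance must use more than the magnitudes of the gains. The second concerns four or more fully connected single-antenna users. Their cross links form several independent cycles, so the chains of levels can be infinite and a tiling need not exist. We do not know whether a bounded gap still holds for almost all exponents in that case.

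\end{document}
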